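# A Short Proof of Uniform Convergence for Learned Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

An independence test can be adapted to the data by choosing its kernels, or its critic function, to maximize an estimate of its power. Xu, Liu and Sutherland justify this for the Hilbert-Schmidt Independence Criterion (HSIC) and the Neural Dependency Statistic (NDS) by proving that the estimated objectives converge uniformly. Their proof passes through nine lemmas and six propositions. We derive both of their theorems from one elementary tail bound. The HSIC objective depends only on the mean and variance of $n$ row means, and these are close on average to $n$ independent variables. Using this directly removes the bounded-difference calculations and the bias analysis of the variance estimators. The only concentration tool is Hoeffding's lemma. We recover the explicit versions of both theorems, with smaller leading constants and one hypothesis fewer.

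## 1 Introduction

Whether a test detects dependence between two random variables, at a realistic sample size, depends heavily on how the data are represented. A successful approach is to learn the representation on a training sample by maximizing an estimated signal-to-noise ratio. Since the maximizer depends on that sample, the estimate should be accurate for all candidate representations at once.

Liu et al. (2020) proved such a guarantee for two-sample testing with deep kernels. Xu, Liu and Sutherland (2026) proved it for HSIC and NDS independence tests, and their two theorems are our subject. They treat six estimators separately, each with McDiarmid's inequality and a covering argument, and four of them also with a bias calculation. The hardest is the HSIC variance estimator, which is expanded into sums over seven and eight indices whose coincidences must be counted. More recently, Leman et al. (2026) proved a uniform bound for a different criterion, built from a split-sample two-sample statistic.

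We avoid the expansion. Up to a constant, the HSIC variance estimator is the sample variance of the $n$ *row means* of a U-statistic, and the HSIC estimator is their sample mean. We show that the average of any Lipschitz function of the row means is close to its population counterpart. A linear and a quadratic function then give every estimate needed, for both HSIC and NDS.

The ingredients are classical. Comparing row means with conditional expectations goes back to Sen (1960), and underlies the studentization of U-statistics (Callaert and Veraverbeke, 1981). Chen and Kato (2020) make this comparison uniformly over function classes, in a more general setting, using maximal inequalities for U-processes. We need only the block-averaging device of Hoeffding (1963, Section 5), which we reproduce in full. The parameter net and the three-step splitting of the ratio follow Liu et al. and Xu et al. Our contribution is the reduction of both theorems to the single estimate in Lemma A.1.

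## 2 Objectives for Learning Independence Tests

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)\sim\mathbb P_{xy}$ on $\mathcal Z=\mathcal X\times\mathcal Y$, with $n\ge4$. Fix a regularization parameter $\lambda>0$. We use the objectives analyzed in Appendices C and D of Xu et al.

**NDS objective.** For a critic $f:\mathcal X\times\mathcal Y\to\mathbb R$, let $T_1,\tau_1^2$ be its mean and variance under $\mathbb P_{xy}$, and $T_0,\tau_0^2$ those under $\mathbb P_x\times\mathbb P_y$. Let $\hat T_1,\hat\tau_1^2$ be the mean and plug-in variance of the $n$ numbers $f(X_i,Y_i)$, and $\hat T_0,\hat\tau_0^2$ those of the $n^2$ numbers $f(X_i,Y_j)$. With $c_\alpha$ the standard normal $(1-\alpha)$-quantile,

$$
J_{\rm NDS}=\frac{T_1-T_0}{\tau_1}-\frac{c_\alpha}{\sqrt n}\,\frac{\tau_0}{\tau_1},
\qquad
\hat J^\lambda_{\rm NDS}=\frac{\hat T_1-\hat T_0}{\sqrt{\hat\tau_1^2+\lambda}}-\frac{c_\alpha}{\sqrt n}\,\frac{\sqrt{\hat\tau_0^2+\lambda}}{\sqrt{\hat\tau_1^2+\lambda}}.
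$$

**HSIC objective.** For positive-definite kernels $k$ on $\mathcal X$ and $l$ on $\mathcal Y$, set

$$
H(z_1,z_2,z_3,z_4)=\frac1{24}\sum_{(i,j,q,r)}k(x_i,x_j)\bigl[l(y_i,y_j)+l(y_q,y_r)-2l(y_i,y_q)\bigr], \tag{1}
$$

summing over the orderings of $\{1,2,3,4\}$. Write $H_{ijqr}=H(Z_i,Z_j,Z_q,Z_r)$. The population quantities are

$$
\mathrm{HSIC}=\mathbb E H_{1234},\qquad \sigma^2=16\bigl(\mathbb E[H_{1234}H_{1567}]-\mathrm{HSIC}^2\bigr).
$$

Let the row mean $\hat g_i$ be the average of $H_{ijqr}$ over ordered triples of distinct indices $j,q,r$ other than $i$. The estimators of Song et al. (2012) are

$$
\widehat{\mathrm{HSIC}}_{\rm u}=\frac1n\sum_i\hat g_i,\qquad
\hat\sigma^2=16\Bigl(\frac1n\sum_i\hat g_i^2-\widehat{\mathrm{HSIC}}_{\rm u}^2\Bigr),
$$

and the objectives are

$$
J_{\rm HSIC}=\frac{\mathrm{HSIC}}{\sigma},\qquad
\hat J^\lambda_{\rm HSIC}=\frac{\widehat{\mathrm{HSIC}}_{\rm u}}{\sqrt{\hat\sigma^2+\lambda}}.
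$$

**Theoretical analysis.** The following are Theorems 5.1 and 5.2 of Xu et al. The assumptions, listed in Appendix A.2, say that the critics or kernels are bounded and are Lipschitz in a bounded finite-dimensional parameter. The notation $\tilde O_P$ hides logarithmic factors and treats $\alpha$ and the kernel bounds as constants.

**Theorem 2.1 (Uniform convergence for NDS).** *Assume (A)–(C), that $\tau_1\ge s>0$ on $\Theta$, and that $\lambda\asymp n^{-1/3}$. Then*

$$
\sup_{\Theta}\bigl|\hat J^\lambda_{\rm NDS}-J_{\rm NDS}\bigr|
=\tilde O_P\Bigl(\frac1{s^2n^{1/3}}\Bigl[\frac Bs+B^2L+B^3\sqrt D\Bigr]\Bigr).
$$

**Theorem 2.2 (Uniform convergence for HSIC).** *Assume (A′)–(C′), that $\sigma\ge s>0$ on a set $\Theta\subseteq\Omega\times\Gamma$, and that $\lambda\asymp n^{-1/3}$. Then*

$$
\sup_{\Theta}\bigl|\hat J^\lambda_{\rm HSIC}-J_{\rm HSIC}\bigr|
=\tilde O_P\Bigl(\frac1{s^2n^{1/3}}\Bigl[\frac1s+L_k+L_l+\sqrt{D_\Omega}+\sqrt{D_\Gamma}\Bigr]\Bigr).
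$$

The original NDS theorem also assumes $\tau_0\ge s$, which we do not need. Appendix A proves finite-sample versions of both results, Theorems A.4 and A.5.

## 3 Discussion

**Where the savings come from.** Bounded differences concentrate an estimator around its own expectation, which leaves its bias to be computed. Lemma A.1 is centered at the population value from the start. It uses the square only as a Lipschitz function, so no product of two sums is expanded. It also applies to any bounded function of four observations, so one covering argument serves all the estimators. Finally, the NDS null variance need not be estimated accurately, because it enters the objective with a factor $n^{-1/2}$.

**The explicit bounds are recovered.** In the notation of Theorem A.5, take $\nu\ge1$ and $\lambda=n^{-1/3}$. Theorem D.5 of Xu et al. bounds the HSIC error by

$$
\frac{2\nu}{s^2n^{1/3}}\Bigl[\frac1s+\frac{9216\nu^2}{\sqrt n}+\Bigl(12288\nu^2+\frac{8s}{n^{1/6}}\Bigr)(\Lambda+G)\Bigr],
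$$

where their covering numbers $(4R\sqrt n)^D$ are understood to be at least one. Our bound (7) is smaller:

$$
\frac{2\nu}{s^2n^{1/3}}\Bigl[\frac1s+10400\nu^2(\Lambda+G)\Bigr].
$$

For NDS, their Theorem C.12 gives $2B/(s^3n^{1/3})$, plus two further nonnegative terms, plus an unspecified $o(n^{-1/3})$ remainder. In our bound (4), $\varepsilon\to0$ and so $w\to s$. The bound is therefore $B/(s^3n^{1/3})+O(\sqrt{\log n/n})$, which implies theirs.

**Smaller regularization.** In both (4) and (6), eventually $w\ge s/2$, whatever the value of $\lambda$. For fixed classes and fixed $s$, both errors are thus $O_P(\lambda+\sqrt{\log n/n})$. The rate $n^{-1/3}$ comes entirely from the choice of $\lambda$. Leman et al. (2026) obtain the same order of sampling error for their criterion.

## 4 Conclusion and Future Work

Both uniform convergence theorems follow from one tail bound for row means. That bound uses only boundedness, so it can be applied to other objectives of the same form. It does not address the threshold term in the power of the HSIC test, which involves a quantile of a degenerate limit law. An equally short uniform analysis of that term would be useful.

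## References

H. Callaert and N. Veraverbeke. The order of the normal approximation for a studentized U-statistic. *Annals of Statistics*, 9:194–200, 1981.

X. Chen and K. Kato. Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. *Probability Theory and Related Fields*, 176:1097–1163, 2020. arXiv:1708.02705.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

R. Leman, B. Bozkurt, S. Tanji, A. Gretton, and H. Zenati. Doubly robust deep kernel tests for structured outcomes. arXiv:2610.37227, 2026.

F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, and D. J. Sutherland. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020. arXiv:2002.09116.

P. K. Sen. On some convergence properties of U-statistics. *Calcutta Statistical Association Bulletin*, 10:1–18, 1960.

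L. Song, A. Smola, A. Gretton, J. Bedo, and K. Borgwardt. Feature selection via dependence maximization. *Journal of Machine Learning Research*, 13:1393–1434, 2012.

N. Xu, F. Liu, and D. J. Sutherland. Learning representations for independence testing. *Transactions on Machine Learning Research*, 2026. arXiv:2409.06890.

## Appendix A. Uniform Convergence: NDS and HSIC

### A.1 Preliminaries

For any bounded measurable $h:\mathcal Z^4\to\mathbb R$, symmetric or not, define

$$
\hat g_i=\frac{1}{(n-1)(n-2)(n-3)}\sum_{j,q,r}h(Z_i,Z_j,Z_q,Z_r),
\qquad g(z)=\mathbb E\,h(z,Z_2,Z_3,Z_4),
$$

where $j,q,r$ are distinct and different from $i$. Let $\hat\mu_h$ and $\hat v_h\ge0$ be the mean and plug-in variance of $\hat g_1,\dots,\hat g_n$. Let $\mu_h$ and $v_h$ be the mean and variance of $g(Z)$.

We use two standard facts.

*Hoeffding's lemma* (Hoeffding, 1963). If $W$ takes values in an interval of length $2M$, then $\mathbb E e^{t(W-\mathbb EW)}\le e^{t^2M^2/2}$ for all real $t$.

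*Nets.* Any subset of a ball of radius $R$ in a $D$-dimensional normed space contains an $n^{-1/2}$-net of size at most

$$
N(D,R)=\max(1,4R\sqrt n)^D. \tag{2}
$$

Indeed, if $2R\le n^{-1/2}$, one point suffices. Otherwise, take a maximal subset whose mutual distances exceed $n^{-1/2}$. The balls of radius $n^{-1/2}/2$ around its points are disjoint and lie in a ball of radius $2R$, so comparing volumes gives (2).

### A.2 Assumptions

These are the assumptions of Xu et al. For the critics $\{f_\theta:\theta\in\Theta\}$:

- **(A)** $\Theta$ lies in a ball of radius $R$ in a $D$-dimensional normed space.
- **(B)** $\|f_\theta-f_{\theta'}\|_\infty\le L\|\theta-\theta'\|$.
- **(C)** $\|f_\theta\|_\infty\le B$.

For the kernels $\{k_\omega:\omega\in\Omega\}$ and $\{l_\gamma:\gamma\in\Gamma\}$:

- **(A′)** $\Omega$ and $\Gamma$ lie in balls of radii $R_\Omega,R_\Gamma$ in normed spaces of dimensions $D_\Omega,D_\Gamma$.
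- **(B′)** $\|k_\omega-k_{\omega'}\|_\infty\le L_k\|\omega-\omega'\|$ and $\|l_\gamma-l_{\gamma'}\|_\infty\le L_l\|\gamma-\gamma'\|$.
- **(C′)** $k_\omega(x,x)\le\nu_k$ and $l_\gamma(y,y)\le\nu_l$ everywhere. By Cauchy-Schwarz, $\|k_\omega\|_\infty\le\nu_k$ and $\|l_\gamma\|_\infty\le\nu_l$.

### A.3 Lemmas

**Lemma A.1 (Concentration of the row means).** *Let $\|h\|_\infty\le M$, let $\varphi:[-M,M]\to\mathbb R$ be 1-Lipschitz, and put*

$$
\Delta_\varphi(h)=\frac1n\sum_{i=1}^n\varphi(\hat g_i)-\mathbb E\,\varphi(g(Z)).
$$

*For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|\Delta_\varphi(h)|\le5M\sqrt{\frac2n\log\frac2\delta}.
$$

*Proof.* Let $b=\lfloor(n-1)/3\rfloor$, so that $n\le3b+3\le6b$. Given $i$ and an ordering $\pi$ of the other $n-1$ indices, cut the first $3b$ of them into triples and set

$$
S_{i,\pi}=\frac1b\sum_{j=1}^b h\bigl(Z_i,Z_{\pi(3j-2)},Z_{\pi(3j-1)},Z_{\pi(3j)}\bigr)-g(Z_i).
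$$

As $\pi$ varies, every ordered triple occurs equally often, so the average of $S_{i,\pi}$ over $\pi$ is $\hat g_i-g(Z_i)$. Also set $S_0=\frac1n\sum_i\varphi(g(Z_i))-\mathbb E\varphi(g(Z))$. Since $\varphi$ is 1-Lipschitz,

$$
|\Delta_\varphi(h)|\le|S_0|+\frac1n\sum_i|\hat g_i-g(Z_i)|\le|S_0|+\frac1{n!}\sum_{i,\pi}|S_{i,\pi}|. \tag{3}
$$

Each $S$ in (3) is a centered average of at least $b$ independent variables with values in an interval of length $2M$. For $S_{i,\pi}$, this holds conditionally on $Z_i$. Hoeffding's lemma therefore gives, for $t\ge0$,

$$
\mathbb E e^{t|S|}\le\mathbb E e^{tS}+\mathbb E e^{-tS}\le2e^{t^2M^2/(2b)}.
$$

There are $n!$ pairs $(i,\pi)$, so (3) bounds $|\Delta_\varphi(h)|/2$ by a convex combination of the $|S|$. By convexity of the exponential, it satisfies the same moment bound. Markov's inequality with $t=bu/M^2$ yields

$$
\Pr\bigl(|\Delta_\varphi(h)|>2u\bigr)\le2e^{-bu^2/(2M^2)}.
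$$

Take $u=M\sqrt{(2/b)\log(2/\delta)}$, and use $b\ge n/6$ and $2\sqrt6<5$. ∎

**Lemma A.2 (Perturbation of the ratio).** *Suppose $|\hat a|\le A$, $\hat v\ge0$, $v\ge s^2>0$ and $|\hat v-v|\le\beta$. Put $w=\sqrt{\lambda+(s^2-\beta)_+}$. Then $\sqrt{\hat v+\lambda}\ge w\ge\sqrt\lambda$, and*

$$
\Bigl|\frac{\hat a}{\sqrt{\hat v+\lambda}}-\frac a{\sqrt v}\Bigr|
\le\frac{A\beta}{s^2w}+\frac{A\lambda}{2s^3}+\frac{|\hat a-a|}{s}.
$$

*Proof.* The first claim holds because $\hat v\ge(s^2-\beta)_+$. For the second, replace $\hat v$ by $v$, then $\lambda$ by $0$, then $\hat a$ by $a$. The three terms bound these three changes. The first uses $|x^{-1/2}-y^{-1/2}|\le|x-y|/(y\sqrt x)$ with $x=\hat v+\lambda$ and $y=v+\lambda$. The second uses that $x^{-1/2}$ is $1/(2s^3)$-Lipschitz on $[s^2,\infty)$. The third uses $\sqrt v\ge s$. ∎

### A.4 Proposition

**Proposition A.3 (Uniform convergence of the mean and variance).** *Let $\mathcal H$ be a class of measurable functions $\mathcal Z^4\to[-M,M]$ that contains a $\rho$-net of size at most $N$ in the supremum norm. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

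$$
|\hat\mu_h-\mu_h|\le\varepsilon
\quad\text{and}\quad
|\hat v_h-v_h|\le4M\varepsilon,
\qquad\text{where }\ \varepsilon=2\rho+5M\sqrt{\frac2n\log\frac{4N}\delta}.
$$

*Proof.* The functions $\varphi_1(t)=t$ and $\varphi_2(t)=t^2/(2M)$ are 1-Lipschitz on $[-M,M]$. Apply Lemma A.1 to both at every point of the net, each time with failure probability $\delta/(2N)$. Moving $h$ by at most $\rho$ moves $g$ and each $\hat g_i$ by at most $\rho$, and hence moves $\Delta_\varphi(h)$ by at most $2\rho$. So, with probability at least $1-\delta$, both $|\Delta_{\varphi_1}|$ and $|\Delta_{\varphi_2}|$ are at most $\varepsilon$ on all of $\mathcal H$. The claim follows from

$$
\hat\mu_h-\mu_h=\Delta_{\varphi_1}(h),\qquad
\hat v_h-v_h=2M\Delta_{\varphi_2}(h)-(\hat\mu_h+\mu_h)\Delta_{\varphi_1}(h).\qquad∎
$$

### A.5 Main Results

**Theorem A.4 (Finite-sample bound for NDS).** *Assume (A)–(C) and that $\tau_1\ge s>0$ on $\Theta$. For $\delta\in(0,1)$, put*

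$$
G=\sqrt{2\log\frac{8N(D,R)}\delta},\qquad
\varepsilon=\frac{2L+5BG}{\sqrt n},\qquad
w=\sqrt{\lambda+(s^2-4B\varepsilon)_+}.
$$

*With probability at least $1-\delta$,*

$$
\sup_\Theta\bigl|\hat J^\lambda_{\rm NDS}-J_{\rm NDS}\bigr|
\le\frac{B\lambda}{s^3}+\Bigl(\frac3s+\frac{8B^2}{s^2w}\Bigr)\Bigl(\varepsilon+\frac{|c_\alpha|B}{\sqrt n}\Bigr). \tag{4}
$$

*If $\lambda\le B^2$, the right side is at most*

$$
\frac{B\lambda}{s^3}+\frac{11B^2\bigl(2L+5BG+|c_\alpha|B\bigr)}{s^2\sqrt{n\lambda}}. \tag{5}
$$

*Proof.* Apply Proposition A.3 to the class of all functions $f_\theta(x_1,y_1)$ and $f_\theta(x_1,y_2)$ of $(z_1,\dots,z_4)$, with $M=B$, $\rho=L/\sqrt n$ and $N=2N(D,R)$.

For $h=f_\theta(x_1,y_1)$, the row means are $f_\theta(X_i,Y_i)$. Thus $|\hat T_1-T_1|\le\varepsilon$ and $|\hat\tau_1^2-\tau_1^2|\le4B\varepsilon$. For $h=f_\theta(x_1,y_2)$, we have $\mu_h=T_0$ and $\hat T_0=\hat\mu_h+(\hat T_1-\hat\mu_h)/n$. Thus $|\hat T_0-T_0|\le\varepsilon+2B/n\le2\varepsilon$. By Lemma A.2 with $A=2B$ and $\beta=4B\varepsilon$, the first terms of the two objectives differ by at most

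$$
\frac{8B^2\varepsilon}{s^2w}+\frac{B\lambda}{s^3}+\frac{3\varepsilon}s.
$$

For the second terms, note that $\tau_0,\hat\tau_0\le B$ and $s\le\tau_1\le B$. The two ratios multiplying $c_\alpha/\sqrt n$ are nonnegative, and are at most $B/s$ and $(B+\sqrt\lambda)/w\le B/w+1$ respectively. They therefore differ by at most

$$
B\Bigl(\frac1s+\frac1w\Bigr)\le B\Bigl(\frac3s+\frac{8B^2}{s^2w}\Bigr).
$$

This proves (4). For (5), use $w\ge\sqrt\lambda$ and $1/s\le B^2/(s^2\sqrt\lambda)$. ∎

**Theorem A.5 (Finite-sample bound for HSIC).** *Assume (A′)–(C′) and that $\sigma\ge s>0$ on $\Theta\subseteq\Omega\times\Gamma$. Let $\nu=\nu_k\nu_l$ and $\Lambda=L_k/\nu_k+L_l/\nu_l$. For $\delta\in(0,1)$, put*

$$
G=\sqrt{2\log\frac{4N(D_\Omega,R_\Omega)N(D_\Gamma,R_\Gamma)}\delta},\qquad
\varepsilon=\frac{\nu(8\Lambda+20G)}{\sqrt n},\qquad
w=\sqrt{\lambda+(s^2-256\nu\varepsilon)_+}.
$$

*With probability at least $1-\delta$,*

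$$
\sup_\Theta\bigl|\hat J^\lambda_{\rm HSIC}-J_{\rm HSIC}\bigr|
\le\frac{2\nu\lambda}{s^3}+\Bigl(\frac1s+\frac{1024\nu^2}{s^2w}\Bigr)\varepsilon. \tag{6}
$$

*If $\lambda\le\nu^2$, the right side is at most*

$$
\frac{2\nu\lambda}{s^3}+\frac{20800\,\nu^3(\Lambda+G)}{s^2\sqrt{n\lambda}}. \tag{7}
$$

*Proof.* By (1), $H$ is a linear combination of products of a value of $k$ and a value of $l$, with coefficients whose absolute values sum to 4. Hence $\|H_{\omega,\gamma}\|_\infty\le4\nu$ and

$$
\|H_{\omega,\gamma}-H_{\omega',\gamma'}\|_\infty\le4\nu_lL_k\|\omega-\omega'\|+4\nu_kL_l\|\gamma-\gamma'\|.
$$

Taking the product of the nets (2) for $\Omega$ and $\Gamma$, we can apply Proposition A.3 with $M=4\nu$, $\rho=4\nu\Lambda/\sqrt n$ and $N=N(D_\Omega,R_\Omega)N(D_\Gamma,R_\Gamma)$.

By definition, $\widehat{\mathrm{HSIC}}_{\rm u}=\hat\mu_H$, $\hat\sigma^2=16\hat v_H$ and $\mathrm{HSIC}=\mu_H$. Conditioning on $Z_1$ gives $\mathbb E[H_{1234}H_{1567}]=\mathbb E[g(Z_1)^2]$, so $\sigma^2=16v_H$. With probability at least $1-\delta$ we therefore have, for all $(\omega,\gamma)$,

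$$
\bigl|\widehat{\mathrm{HSIC}}_{\rm u}-\mathrm{HSIC}\bigr|\le\varepsilon,
\qquad|\hat\sigma^2-\sigma^2|\le256\nu\varepsilon.
$$

Lemma A.2 with $A=4\nu$ and $\beta=256\nu\varepsilon$ gives (6).

For (7), we have $s\le\sigma\le16\nu$, so $1/s\le16\nu^2/(s^2\sqrt\lambda)$. Since $w\ge\sqrt\lambda$, the factor multiplying $\varepsilon$ in (6) is at most $1040\nu^2/(s^2\sqrt\lambda)$. Finally, $\varepsilon\le20\nu(\Lambda+G)/\sqrt n$. ∎

*Proof of Theorems 2.1 and 2.2.* If $\lambda\asymp n^{-1/3}$, then (5) and (7) apply for all large $n$, and $\sqrt{n\lambda}\asymp n^{1/3}$. By (2), for fixed $\delta$, the quantity $G$ is $\tilde O(\sqrt D)$ in (5) and $\tilde O(\sqrt{D_\Omega}+\sqrt{D_\Gamma})$ in (7). Substituting gives the stated bounds. ∎
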